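# Continuous analogues in complex time: global optimization for analytic PDE-constrained inverse problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Parameters of partial differential equation (PDE) models are commonly estimated by local optimization from many random starting points, without knowing how many starts are enough. We construct a branching continuous analogue whose artificial time is complex. We prove that one random start reaches any prescribed critical point with a probability that has an explicit lower bound. This bound depends only on the number of parameters and on the width of the domain of holomorphy of the objective. Consider a fixed analytic model with finitely many parameters and measurements, both confined to compact boxes. At any fixed confidence level, adaptive integration then yields a global $\varepsilon$-minimizer from $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ evaluations of the objective and its first two derivatives, uniformly in the data. Neither convexity nor identifiability is assumed. A deterministic method with the same guarantee needs at least of the order of $\log^d(1/\varepsilon)$ evaluations if $d$ parameters do not affect the objective. A version with approximate feasibility covers compact models with multiple steady states. Evaluations are assumed exact and are made at complex parameters, and the constants grow rapidly with the number of parameters.

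## 1. Introduction

Fitting a PDE model to data leads to an optimization problem that is usually non-convex and often has poorly determined parameters. Every evaluation of the objective requires a PDE solve. One would like a method that finds the global optimum with known confidence and with few solves.

Boiger, Fiedler, Hasenauer and Kaltenbacher [1], building on [2], introduced continuous analogues for such problems. Their flow moves the parameters in a descent direction, carries the state along by means of the sensitivities and retracts it to the steady-state manifold. They proved local convergence to strictly identifiable optima. They assessed the method by the fraction of random starts that found the best value, and suggested adaptive integration as a reason for its speed. Globalization and non-identifiable parameters were left open [1, Remarks 5.3 and 5.4]. For the same coupling in finite dimensions, Picallo et al. [3] removed the need for time-scale separation and obtained global stability under contraction conditions.

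The aim of reaching all critical points along trajectories goes back to Branin [4] and Diener [5]. Complex homotopies achieve it for polynomial systems and for analytic systems with suitable growth [6]. Polynomial systems can also be solved one equation at a time [7,8]. However, the objective of a PDE model is in general holomorphic only near the real parameter domain, and no start system accounts for all its critical points. General global methods use branch and bound, which suffers from clustering near degenerate minimizers [9], or a polynomial surrogate, as in the recent algorithm for Morse functions in [10]. For an analytic objective of $n$ variables, a tensor product surrogate of accuracy $\varepsilon$ takes of the order of $\log^n(1/\varepsilon)$ evaluations.

In this manuscript, we iterate the tangent construction of [1]. The optimality conditions are added to the steady-state constraint one at a time, and the artificial time is allowed to be complex. A theorem of Alexander, Taylor and Ullman [11] then gives a success probability per start that does not depend on the shape of the objective. An adaptive high-order integrator follows the flow in logarithmically many steps. Together, these facts reduce the exponent $n$ of the logarithm to $2+o(1)$ for every fixed analytic model. To our knowledge, both the probability bound and this cost bound are new. The flow is not a descent flow, and we make no global claim for the flow of [1] itself.

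Sections 2 and 3 describe the models and the estimation problems. Section 4 defines the continuous analogue. Section 5 contains the convergence and cost theorems. In Section 6, we discuss the assumptions and prove lower bounds for deterministic methods and for multi-start gradient flow. Section 7 treats reaction–diffusion models.

## 2. Mathematical model

We consider steady-state equations
$$0=C_0(\theta,u_0),\qquad \theta\in\Theta=[-1,1]^{n_\theta},\quad u_0\in V, \tag{1}$$
where $C_0$ acts between real Banach spaces. Any compact box of parameters or log-parameters can be scaled to $\Theta$. We treat two alternative situations.

**Assumption 2.1 (one regular branch):** *There is a continuous map $\varphi_0:\Theta\to V$ with $C_0(\theta,\varphi_0(\theta))=0$. The operator $C_0$ is real analytic near the graph of $\varphi_0$, and $\partial C_0/\partial u_0$ is an isomorphism on this graph.*

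**Assumption 2.2 (multiple steady states):** *$V$ is a Hilbert space, and (1) is written as $u_0=T(\theta,u_0)$. For some $M_u>0$, the following holds.*

- *$T$ extends holomorphically to $O\times B$ and has relatively compact range there. Here $O$ is a complex neighbourhood of $\Theta$, and $B$ is the open ball of radius $2M_u$ in the complexification of $V$.*
- *The set $\mathcal M=\{(\theta,u_0)\in\Theta\times V: u_0=T(\theta,u_0),\ \|u_0\|\le M_u\}$ is non-empty.*

Assumption 2.2 allows folds, bifurcations and disconnected branches.

## 3. Parameter estimation problem

The data $y$ range over a compact box $Y\subset\mathbb R^{n_y}$, and $J(\theta,u_0;y)$ is a real-valued objective function.

### 3.1. One regular branch

Under Assumption 2.1, we require $J$ to be real analytic near $\operatorname{graph}(\varphi_0)\times Y$ and consider
$$\min_{\theta\in\Theta}\ j(\theta;y):=J(\theta,\varphi_0(\theta);y). \tag{2}$$
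A parabolic equation started from $u_0$ can be absorbed into $J$ as in [1, Section 4.2], provided that its solution operator is analytic.

### 3.2. Multiple steady states

Under Assumption 2.2, we require $J$ to have a bounded holomorphic extension to $O\times B\times O_Y$, where $O_Y$ is a complex neighbourhood of $Y$. We consider
$$\min_{(\theta,u_0)\in\mathcal M}\ J(\theta,u_0;y). \tag{3}$$

### 3.3. Periodic form and cost

The substitution $\theta_i=\cos x_i$ removes the bounds in (2). After scaling, it leads to the following class, to which we reduce both problems in Section 5.4.

For $0<\rho\le1$, let $\mathcal F(n,\rho)$ consist of the holomorphic functions $f$ on $\{x\in\mathbb C^n:|\operatorname{Im}x_i|<8\rho\text{ for all }i\}$ that are $2\pi$-periodic in each variable, real on $\mathbb R^n$ and bounded by $1$ in modulus. A point $x\in\mathbb R^n$ is an *$\varepsilon$-minimizer* if $f(x)\le\min_{\mathbb R^n}f+\varepsilon$.

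One *evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at one complex point. For (2), this amounts to solving the complexified state equation and its sensitivity equations. Evaluations and arithmetic are exact.

We use the nested sets
$$D_s=\{\zeta\in\mathbb C:|\operatorname{Re}\zeta|\le5+s\rho,\ |\operatorname{Im}\zeta|\le s\rho\},\qquad K_s=D_s^n .$$
The letters $c$ and $C$ denote positive constants that depend only on $n$ and $\rho$.

## 4. Continuous analogue in complex time

Let $G=(G_1,\dots,G_n)$ be holomorphic near $K_2$. For optimization, $G$ will be a small perturbation of $\nabla f$.

A *start* is a pair $(\sigma,z)$, where $\sigma$ is a permutation of $\{1,\dots,n\}$ and $z\in K_2$. In a *random start*, both are uniformly distributed and independent. For $k=1,\dots,n$, put
$$\begin{aligned}
A_k&=\{x: x_{\sigma(i)}=z_{\sigma(i)}\text{ for all }i>k\},\\
\Gamma_k&=\{x\in A_k: G_1(x)=\dots=G_{k-1}(x)=0\},\\
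Z_k&=\{x\in\Gamma_k:G_k(x)=0\},
\end{aligned}$$
and let $A_0=Z_0=\{z\}$. Note that $Z_{k-1}=\Gamma_k\cap A_{k-1}$.

Generically, $\Gamma_k$ is a complex curve. With one free coordinate $x_i$ as the path variable $\zeta\in\mathbb C$, it is traced by
$$\frac{\mathrm dx}{\mathrm d\zeta}=g(x),\qquad \frac{\mathrm du_0}{\mathrm d\zeta}=-\Big(\frac{\partial C_0}{\partial u_0}\Big)^{-1}\frac{\partial C_0}{\partial\theta}\,\frac{\mathrm d\theta}{\mathrm d\zeta}. \tag{4}$$
Here $g$ is the vector parallel to $A_k$ with $g_i=1$ and $DG_l\,g=0$ for $l<k$, and the second equation refers to problem (2). This is the tangent system [1, Equation (12)] for a constraint manifold enlarged by $k-1$ optimality conditions.

Stage $k$ follows (4) in all directions of complex time and collects the points at which the next condition holds. Formally, we set $S_0=\{z\}$ and
$$S_k=\{x\in Z_k: x\text{ lies in a connected component of }\Gamma_k\cap K_2\text{ that meets }S_{k-1}\}. \tag{5}$$
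The start *reaches* the zeros of $G$ that belong to $S_n$.

## 5. Convergence to a global optimum

### 5.1. Success probability of a random start

**Theorem 5.1:** *Let $G$ be holomorphic near $K_2$, and let $x^*\in K_1$ be any zero of $G$. A random start reaches $x^*$ with probability at least*
$$p_0=\frac1{n!}\Big(\frac{\rho}{18n^2}\Big)^n .$$

The proof rests on the following form of the theorem in [11]. The areas in it are counted without multiplicity, which is why no degree enters $p_0$. We include the short argument, following Alexander [12].

**Lemma 5.2:** *Let $\Gamma$ be an analytic set without isolated points in a neighbourhood of the closed ball $\bar B(w,r)\subset\mathbb C^k$, with $w\in\Gamma$. Let $X$ be the connected component of $w$ in $\Gamma\cap\bar B(w,r)$, and let $X_i\subset\mathbb C$ be its coordinate projections. Then $\sum_i\operatorname{area}(X_i)\ge\pi r^2$.*

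**Proof:** Take $w=0$. A function holomorphic near $X$ attains its maximum modulus over $X$ on the sphere $|x|=r$. Indeed, if the maximum is attained in the open ball, the function is constant on an irreducible component through that point. This component has positive dimension, so it is not compact and accumulates at the sphere [13].

Choose bounded open sets $O_i\supset X_i$ and put
$$h_i(\zeta)=\frac1\pi\int_{O_i}\frac{\mathrm dA(\xi)}{\zeta-\xi}.$$
Then $\bar\partial h_i=1$ on $O_i$. Moreover, $|h_i|\le(\operatorname{area}(O_i)/\pi)^{1/2}$. This is the Ahlfors–Beurling estimate: the superlevel sets of $\operatorname{Re}(1/\xi)$ at positive levels are discs, and the integral of $\operatorname{Re}(1/\xi)$ over such a disc of radius $t$ equals $\pi t$.

The function $\Phi(x)=\sum_ix_i(\bar x_i-h_i(x_i))$ is holomorphic near $X$ and vanishes at $0$. Hence
$$r^2=|\Phi(0)-r^2|\le\max_{x\in X,\,|x|=r}\Big|\sum_ix_ih_i(x_i)\Big|\le r\Big(\frac1\pi\sum_i\operatorname{area}(O_i)\Big)^{1/2}.$$
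Shrinking $O_i$ to $X_i$ completes the proof. ∎

**Proof of Theorem 5.1:** We run the construction backwards. For $w\in\Gamma_k$, let $X^k(w)$ be the component of $w$ in $\Gamma_k\cap\bar B(w,\rho/n)$. Define
$$W_n=\{x^*\},\qquad W_{k-1}=\bigcup_{w\in W_k}X^k(w)\cap A_{k-1}\subset Z_{k-1}.$$
All sets $X^k(w)$ that occur lie in $\bar B(x^*,\rho)\subset K_2$. If $W_0\neq\emptyset$, there is a chain $z=w^0,w^1,\dots,w^n=x^*$ with $w^k\in Z_k$ and $w^{k-1}\in X^k(w^k)$. By (5), $w^k\in S_k$ for all $k$, so $x^*$ is reached. The events $\{W_k\ne\emptyset\}$ are closed, because Hausdorff limits of connected compact sets are connected.

Condition on the pairs $(\sigma(i),z_{\sigma(i)})$ with $i>k$. They determine $A_k$, $\Gamma_k$ and $W_k$. The index $\sigma(k)$ is then uniform among the $k$ free coordinates, and $z_{\sigma(k)}$ is independent of it and uniform in $D_2$.

Suppose that $w\in W_k$. The set $\Gamma_k$ is defined by $k-1$ holomorphic equations in $k$ variables, so it has no isolated points. We have $W_{k-1}\neq\emptyset$ whenever $z_{\sigma(k)}$ lies in the $\sigma(k)$th projection of $X^k(w)$. By Lemma 5.2 and $\operatorname{area}(D_2)\le56\rho$, this has conditional probability at least
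$$\frac{\pi(\rho/n)^2}{56\rho\,k}\ge\frac{\rho}{18n^2k}.$$
Multiplying over $k=n,\dots,1$ gives $p_0$. ∎

### 5.2. Numerical integration

For $f\in\mathcal F(n,\rho)$, we now take
$$G(x)=\nabla f(x)+\alpha(x-a)-b, \tag{6}$$
with $0<\alpha\le1$, $a\in[-1,1]^n$ and $b\in\mathbb C^n$, $|b_i|\le1$. The derivatives of $G$ of any fixed order are bounded by $C$ on $K_7$.

A start is *$\eta$-regular* if the following holds for all $k$ and for $l\in\{k-1,k\}$, $l\geq1$.

**(R)** At every $x\in A_k\cap K_6$ with $|(G_1,\dots,G_l)(x)|\le\eta$, the $l\times k$ Jacobian of $(G_1,\dots,G_l)$ along $A_k$ has smallest singular value at least $\eta$.

For such a start, $\Gamma_k$ is a smooth curve in $K_6$ and $Z_k\cap K_6$ is finite. For a local holomorphic parametrization $\psi$ of $\Gamma_k$, let
$$e=\psi'/|\psi'|,\qquad \Pi=ee^*,\qquad \kappa=|\psi'\wedge\psi''|/|\psi'|^3$$
be the unit tangent, the tangent projector and the curvature. Along every real tangent vector $v$, the derivative of $\Pi$ has operator norm $\kappa|v|$ and Frobenius norm $\sqrt2\,\kappa|v|$.

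The cost is governed by
$$\Lambda(f)=\sup\Big\{1+\#(Z_k\cap K_6)+\int_{\Gamma_k\cap K_6}(1+\kappa^2)\,\mathrm dA\Big\}. \tag{7}$$
The supremum runs over $k$, $\alpha$, $a$, $b$ and all starts that are $\eta$-regular for some $\eta>0$. It is finite by Proposition 5.7 below. The method does not need to know it.

In the rest of this subsection, we fix an $\eta$-regular start, with $\eta$ below a sufficiently small constant $c$. We put
$$L=\lceil\log_2(1/\eta)\rceil,\qquad r_0=\rho/(100\sqrt n).$$
We also fix $k$, identify $A_k$ with $\mathbb C^k$ and write $\Gamma=\Gamma_k$ and $\Psi=(G_1,\dots,G_{k-1})$. For $k=1$, $\Gamma$ is a line and the statements about $\Psi$ are void.

We use the Newton–Kantorovich theorem in the following form. Consider a square system with second derivatives bounded by $C$. If its residual at $x$ has norm $\omega\le\eta^3$ and its inverse Jacobian at $x$ has norm at most $C/\eta$, then it has a zero within distance $C\omega/\eta$ of $x$. This zero is unique within distance $c\eta$. Newton's method converges to it quadratically from any point at distance $O(\eta^2)$.

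A *branch over $x_i$* is a holomorphic map $\psi$ from a disc into $\Gamma$ with $\psi_i(\zeta)=\zeta$. It solves the first equation in (4) and satisfies $|\psi'|=1/|e_i|\ge1$. A branch through $w$ on $|\zeta-w_i|\le r$ covers the open intrinsic ball $B_\Gamma(w,r)$. For $w\in\Gamma\cap K_5$, define
$$R(w)=\sup\{0<t\le r_0:\kappa\le1/t\text{ on }B_\Gamma(w,t)\}.$$

**Lemma 5.3:** *Let $w\in\Gamma\cap K_5$.*

(a) *$R(w)\ge c\eta$.*

(b) *If $|e_i(w)|\ge1/(2\sqrt n)$, a branch over $x_i$ through $w$ exists on $|\zeta-w_i|\le R(w)/(20n)$, and $|\psi'|\le3\sqrt n$ there.*

(c) *If a branch through $w$ exists on $|\zeta-w_i|\le r$, with $r\le r_0$ and $|\psi'|\le5\sqrt n$, then $R(w)\ge r/(10\sqrt n)$.*

(d) *If $w\in K_4$ and $R(w)\le t\le r_0/2$, then $\int_{\Gamma\cap B(w,7t)}\kappa^2\,\mathrm dA\ge c$.*

**Proof:** (a) Differentiating $\Psi(\psi)=0$ twice gives $D\Psi\,\psi''=-D^2\Psi(\psi',\psi')$. By (R), $\kappa\le C/\eta$.

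(b) The function $|e_i|$ changes along $\Gamma$ at rate at most $\kappa$. It is therefore at least $1/(3\sqrt n)$ on $B_\Gamma(w,R(w)/(6\sqrt n))$. Rays from $w_i$ lift to this ball with speed at most $3\sqrt n$, and remain in it up to the stated radius.

(c) On the disc of radius $r/2$, Cauchy's estimate gives $\kappa\le|\psi''|\le10\sqrt n/r$.

(d) We use a point selection argument familiar from minimal surfaces [14]. Starting at $w$, move from the current point $v$ to a point $v'\in B_\Gamma(v,2R(v))$ with $R(v')<R(v)/2$, as long as one exists. By (a), this stops at a point $v$ within distance $4t$ of $w$. Put $s=R(v)\le t$.

By the definition of $R$, there is $v'\in B_\Gamma(v,2s)$ with $\kappa(v')>1/(2s)$. Since the selection has stopped, $R(v')\ge s/2$. By (b), there is a branch $\psi$ through $v'$ on a disc of radius $s/(40n)$, and its image lies in $B(w,7t)$. On this branch,
$$\int\kappa^2\,\mathrm dA=\int\frac{|\psi'\wedge\psi''|^2}{|\psi'|^4}\,\mathrm dA(\zeta)\ge cs^2\kappa(v')^2\ge c.$$
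The first inequality is the mean value inequality for the holomorphic map $\psi'\wedge\psi''$. ∎

The next lemma describes one integration step. Its size is limited by the curvature of $\Gamma$. The condition number $1/\eta$ enters only through the order of the step.

**Lemma 5.4:** *Let $\tilde w\in A_k$ be within distance $\eta^2$ of $w\in\Gamma\cap K_4$. From $\tilde w$ and at most $CL\log L$ evaluations, one can compute an index $i$, a power of two $r$ with $cR(w)\le r\le r_0$, a polynomial map $P$ and a finite list of points with the following properties. Here $\Delta(t)=\{\zeta:|\zeta-\tilde w_i|\le t\}$.*

(i) *The branch $\psi$ over $x_i$ through $w$ exists on $\Delta(2r)$ and maps it into $K_5$. There, $|\psi'|\le5\sqrt n$ and $|\psi-P|\le\eta^8$.*

(ii) *Every listed point is within $\eta^2$ of a point of $Z_k\cap K_5$. Every point of $Z_k\cap\psi(\Delta(r))$ is approximated in this way.*

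**Proof:** *Choice of the coordinate.* Let $i$ index a component of largest modulus of a unit kernel vector of $D\Psi(\tilde w)$. By (R), $|e_i(w)|\ge1/\sqrt n-C\eta$, so Lemma 5.3(b) applies.

Let $N$ be $D\Psi$ without its $i$th column. Suppose that $D\Psi$ has smallest singular value at least $\eta$ at some point, and that a vector $v$ satisfies $v_i=1$, $|v|\le5\sqrt n$ and $|D\Psi\,v|\le\eta/2$. For every unit row vector $\nu$, the $i$th entry of $\nu D\Psi$ then has modulus at most $\eta/2+5\sqrt n|\nu N|$. Since $|\nu D\Psi|\ge\eta$, we obtain at that point
$$\|N^{-1}\|\le C/\eta. \tag{8}$$

*Predictor.* Let $p=10L$, and take $p$ equally spaced nodes $\zeta_l$ on $\partial\Delta(\eta^2)$. The points $\psi(\zeta_l)$ are within $C\eta^2$ of $\tilde w$, and (8) holds there with $v=\psi'$. For each node, $O(\log L)$ Newton steps with $x_i=\zeta_l$ fixed give a point $v^l$ within $\eta^{4p}$ of $\psi(\zeta_l)$.

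Let $P$ and $\hat P$ be the polynomials of degree less than $p$ that interpolate $v^l$ and $G_k(v^l)$, respectively. Then $P_i(\zeta)=\zeta$. No further evaluations are needed.

Let $\phi$ be holomorphic and bounded by $C$ on $\Delta(t)$, where $2\eta^2\le t\le1$. Let $I$ interpolate the nodal values of $\phi$ up to errors $C\eta^{4p}$. Then
$$|\phi-I|\le C2^{-p}\le C\eta^{10}\quad\text{on }\Delta(t/2). \tag{9}$$
For exact values, this follows from Hermite's remainder formula with the node polynomial $(\zeta-\tilde w_i)^p-\eta^{2p}$. By the discrete Fourier formula for the coefficients, the errors add at most $Cp\,\eta^{-2p}\eta^{4p}$.

*Step size.* Write $P=\sum_mP^{(m)}(\zeta-\tilde w_i)^m$. Let $r\le r_0$ be the largest power of two with
$$\sum_{m\geq1}m|P^{(m)}|(8r)^{m-1}\le4\sqrt n. \tag{10}$$
Put $t=R(w)/(40n)$. By Lemma 5.3(a) and (b), estimate (9) applies to $\psi$ on $\Delta(t)$. Hence $|P'|\le\frac72\sqrt n$ on $\Delta(t/4)$. Cauchy's coefficient estimates show that (10) holds whenever $8r\le t/32$. Thus $r\ge cR(w)\ge c\eta$.

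*Retraction.* By (10), $|P'|\le4\sqrt n$ on $\Delta(8r)$, so $P$ maps this disc into $K_{9/2}$. At the nodes, $|\Psi\circ P|\le C\eta^{4p}$. Applying (9) with $I=0$ gives
$$|\Psi\circ P|\le C\eta^{10}\ \text{ on }\Delta(4r),\qquad\text{and hence}\qquad|D\Psi(P)P'|\le C\eta^9\ \text{ on }\Delta(3r).$$
By (R), estimate (8) holds at $P(\zeta)$ for $\zeta\in\Delta(3r)$, with $v=P'(\zeta)$.

The Newton–Kantorovich theorem gives a locally unique point of $\Gamma$ with $i$th coordinate $\zeta$ within $C\eta^9$ of $P(\zeta)$. By uniqueness and the implicit function theorem, these points form a branch, which agrees with $\psi$ on $\Delta(\eta^2)$. Cauchy's estimate for $\psi-P$ yields $|\psi'|\le5\sqrt n$ on $\Delta(2r)$. This proves (i).

*Zeros.* Put $\phi=G_k\circ\psi$. Applying (9) to $G_k\circ P$ and using (i), we get $|\phi-\hat P|\le\eta^7$ on $\Delta(2r)$. On that disc, $|\phi'|\le C$, so $|\phi''|\le C/\eta$ on $\Delta(3r/2)$.

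The Jacobian of $(\Psi,G_k)$ maps $\psi'$ to $(0,\phi')$. Hence (R) gives $|\phi'|\ge\eta$ at the zeros of $\phi$. By Rouché's theorem, every zero of $\phi$ in $\Delta(r)$ is within $\eta^5$ of a zero of $\hat P$.

Compute approximations $\tilde\zeta$ of accuracy $\eta^5$ to the zeros of $\hat P$ in $\Delta(5r/4)$; zeros within $O(\eta^5)$ of this disc may be included. Subdivision with the Schur–Cohn test does this in a number of operations polynomial in $L$ [15, Chapter 6]. List the points $P(\tilde\zeta)$. At each of them, $|(\Psi,G_k)|\le C\eta^5$. By (R) and the Newton–Kantorovich theorem, each is within $C\eta^4$ of a point of $Z_k$. This proves (ii). ∎

The following step count is related to Yomdin's logarithmic bound for analytic charts of planar semialgebraic sets [16].

**Proposition 5.5:** *For an $\eta$-regular start with $\eta\le c$, at most $C\Lambda(f)^2L^2\log L$ evaluations yield a list of at most $\Lambda(f)$ points that contains an $\eta^2$-approximation of every point of $S_n$.*

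**Proof:** Write $\Lambda=\Lambda(f)$. We describe stage $k$. It maintains a set of *vertices* on $\Gamma$, each stored with accuracy $\eta^2$. The initial vertices are the points of $Z_{k-1}$ found in the previous stage. By induction, there are at most $\Lambda$ of them, and they include $S_{k-1}$.

Every vertex $w$ whose approximation lies in $K_{7/2}$ is processed once, as follows.

1. Apply Lemma 5.4, and record the points of $Z_k$ that it finds.
2. For each $\zeta\in\Delta(r)$ in the square lattice $\gamma r(\mathbb Z+\mathrm i\mathbb Z)$, add $\psi(\zeta)$ as a vertex with label $(i,r,\zeta)$, unless it is already present with this label.

The constant $\gamma\in(0,1/4)$ is fixed below. By (8) and (R), distinct vertices with the same label are at least $c\eta$ apart, and so are distinct points of $Z_k\cap K_5$. Duplicates can therefore be recognized and removed. In particular, at most $\Lambda$ points are recorded.

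*Number of vertices.* There are at most $CL$ possible pairs $(i,r)$. Fix one. To each vertex with label $(i,r,\zeta)$, attach the image under its branch of the open disc of radius $\gamma r/2$ about $\zeta$. These pieces of $\Gamma$ have area at least $cr^2$. They are pairwise disjoint, because two branches over the same disc that meet are identical.

Each piece lies within distance $Cr$ of a processed vertex $w\in K_4$ with $R(w)\le t:=Cr$. Suppose first that $r$ is below a suitable constant. By Lemma 5.3(d), a maximal $14t$-separated family of these vertices $w$ has at most $C\Lambda$ members. The pieces therefore lie in $C\Lambda$ balls of radius $Cr\le\rho$ with centres in $K_4$.

By Lelong's theorem [13], $\operatorname{area}(\Gamma\cap B(w,s))/s^2$ is non-decreasing in $s$. Comparison with $s=\rho$ shows that $\Gamma$ has area at most $C\Lambda r^2$ in each of these balls. Hence there are at most $C\Lambda^2$ pieces. If $r$ exceeds the constant, the same bound follows from $\operatorname{area}(\Gamma\cap K_6)\le\Lambda$.

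The stage thus ends after at most $C\Lambda^2L$ applications of Lemma 5.4.

*Completeness.* Let $E$ be the union of the sets $\psi(\{|\zeta-w_i|\le r/2\})$ over all processed vertices. It is compact. Let $x\in E\cap K_2$ lie in the set belonging to a vertex with step size $r$. Step 2 provides a vertex $w'$ at intrinsic distance at most $5\sqrt n\,\gamma r$ from $x$. This vertex lies in $K_3$, so it is processed.

Lemma 5.3(c) gives $R(w')\ge r/(10\sqrt n)$. The step size of $w'$ therefore satisfies $r'\ge c_1r$, with $c_1$ independent of $\gamma$. Fix $\gamma$ such that $5\sqrt n\,\gamma<c_1/2$. Then $x\in B_\Gamma(w',r'/2)\subset E$.

Consequently, $E\cap K_2$ is open and closed in $\Gamma\cap K_2$, and it contains $S_{k-1}$. By (5), $S_k\subset E$. By Lemma 5.4(ii), all points of $S_k$ are recorded. ∎

### 5.3. Global minimization

Given $\varepsilon,\delta\in(0,1/4)$, set
$$m=\Big\lceil\frac{\log(4/\delta)}{p_0}\Big\rceil,\quad\alpha=\frac{\varepsilon}{10n},\quad\eta_1=\frac{\delta}{4}\Big(\frac\alpha5\Big)^n,\quad\beta=c\eta_1^2,\quad\eta=c\Big(\frac{\delta\beta^{2n}}m\Big)^2,$$
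with sufficiently small constants $c$. The method consists of three steps.

1. Draw $a$ uniformly from $[-1,1]^n$ and $b$ uniformly from the complex polydisc of radius $\beta$. Define $G$ by (6).
2. Apply Proposition 5.5 to $m$ independent random starts.
3. Evaluate $f$ at the real parts of all resulting points, and return the best of these real points.

The random centre $a$ plays the same role as in probability-one homotopies [17].

**Theorem 5.6:** *Let $f\in\mathcal F(n,\rho)$, $\varepsilon,\delta\in(0,1/4)$ and $\ell=\log(1/(\varepsilon\delta))$. With probability at least $1-\delta$, the method returns an $\varepsilon$-minimizer of $f$ after at most*
$$C\,\Lambda(f)^2\,\log(1/\delta)\,\ell^2\log\ell$$
*evaluations. On the same event, the number of arithmetic operations is at most $C$ times a power of $\Lambda(f)\ell$ whose exponent is independent of $n$.*

**Proof:** Let $x^a$ minimize $f(x)+\frac\alpha2|x-a|^2$ over $\mathbb R^n$. By periodicity, $|x^a_i-a_i|\le\pi$, so $x^a\in[-5,5]^n$. Some minimizer of $f$ satisfies the same bounds. Comparison with it gives
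$$f(x^a)\le\min f+\alpha n\pi^2/2\le\min f+\varepsilon/2.$$

Put $H(x)=\nabla f(x)+\alpha x$, so that $H(x^a)=\alpha a$. By the area formula, the image under $H$ of $\{x\in[-5,5]^n:|\det DH(x)|\le\eta_1\}$ has measure at most $10^n\eta_1$. Hence $|\det DH(x^a)|>\eta_1$, except with probability at most $5^n\eta_1/\alpha^n=\delta/4$.

In that case, $\|DH(x^a)^{-1}\|\le C/\eta_1$ and $G(x^a)=-b$. Since $\beta=c\eta_1^2$, the Newton–Kantorovich theorem gives a zero $x^*\in K_1$ of $G$ with $|x^*-x^a|\le C\beta/\eta_1$. Conditionally on $a$ and $b$, Theorem 5.1 shows that all starts miss $x^*$ with probability at most $(1-p_0)^m\le\delta/4$.

For regularity, we use Yomdin's quantitative Sard theorem [18,19]. Let $\Phi$ map a fixed neighbourhood of a fixed compact box in $\mathbb R^N$ to $\mathbb R^q$, $q\le N$, with bounded derivatives up to order $2N$. Consider its values at those points of the box where the smallest singular value of $D\Phi$ is at most $\eta$. These values can be covered by $O(\eta^{-q+1/2})$ balls of radius $\eta$. The implied constant depends only on the dimensions, the domain and the derivative bounds. The $\eta$-neighbourhood of these values thus has measure $O(\eta^{1/2})$.

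Fix $a$ and a start, and apply this to $(H_1,\dots,H_l)$ on $A_k\cap K_6$, regarded as a real map. It follows that (R) fails with probability at most $C\eta^{1/2}\beta^{-2n}$ with respect to $b$. By the choice of $\eta$, all $m$ starts are $\eta$-regular, except with probability at most $\delta/4$.

Outside these three events, Proposition 5.5 lists a point $\tilde x$ within $\eta^2$ of $x^*$. Since $\eta_1\le\varepsilon$,
$$f(\operatorname{Re}\tilde x)\le f(x^a)+C(\beta/\eta_1+\eta^2)\le\min f+\varepsilon.$$
The evaluation count follows from $L\le C\ell$ and $m\le C\log(1/\delta)$. The remaining work consists of linear algebra in dimension at most $n$, operations on univariate polynomials of degree $O(L)$ and comparisons of vertices. ∎

### 5.4. PDE constraints

**Proposition 5.7:** *Let $f_y\in\mathcal F(n,\rho)$ for $y$ in a compact box $Y$, and let $(x,y)\mapsto f_y(x)$ be real analytic near $K_7\times Y$. Then $\sup_{y\in Y}\Lambda(f_y)<\infty$. In particular, $\Lambda(f)$ is finite for each $f\in\mathcal F(n,\rho)$.*

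**Proof:** For fixed $\sigma$ and $k$, the sets
$$Z_k\cap K_6\qquad\text{and}\qquad\hat\Gamma_k=\{(x,\Pi(x)):x\in\Gamma_k\cap K_6,\ \operatorname{rank}D\Psi(x)=k-1\}$$
are fibres of bounded, globally subanalytic families with parameters $(y,\alpha,a,b,z)$. In such a family, the fibres of dimension at most $d$ have uniformly bounded $d$-dimensional Hausdorff measure. This standard fact follows from the uniform bound on the number of components of affine sections and the Cauchy–Crofton formula [19,20].

For regular starts, the first set is finite. The second has dimension at most two and area $\int_{\Gamma_k\cap K_6}(1+2\kappa^2)\,\mathrm dA$. This bounds (7). ∎

**Theorem 5.8:** *Fix a model, an objective and a data box $Y$ as in Section 3.1 or 3.2. There is a constant $C_*$ such that the following holds for all $y\in Y$ and $\varepsilon,\delta\in(0,1/4)$. With probability at least $1-\delta$, and after at most*
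$$C_*\log(1/\delta)\,\ell^2\log\ell,\qquad\ell=\log(1/(\varepsilon\delta)),$$
*evaluations of the periodic objective constructed in the proof, the method returns*

(i) *for problem (2), a parameter $\theta\in\Theta$ with $j(\theta;y)\le\min_\Theta j(\cdot\,;y)+\varepsilon$;*

(ii) *for problem (3), a pair $(\theta,u_0)\in\Theta\times V$ with $\|u_0\|\le9M_u/8$,*
$$\|u_0-T(\theta,u_0)\|\le\varepsilon\qquad\text{and}\qquad J(\theta,u_0;y)\le\inf_{\mathcal M}J(\cdot,\cdot\,;y)+\varepsilon.$$

**Proof:** (i) By the analytic implicit function theorem, $j$ is real analytic near $\Theta\times Y$. It thus extends holomorphically to a complex neighbourhood, on which it is bounded by some $M\ge1$. For small $\rho$, the functions $f_y(x)=j(\cos x_1,\dots,\cos x_{n_\theta};y)/M$ satisfy the hypotheses of Proposition 5.7. Apply Theorem 5.6 with accuracy $\varepsilon/M$.

(ii) We use a Lyapunov–Schmidt reduction. By compactness, there is a real orthogonal projection $Q$ of finite rank $q\ge1$ with $\|(I-Q)T\|\le M_u/8$ on $O\times B$.

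Let $\theta\in O$, and let $\xi$ lie in the complexified range of $Q$, with $\|\xi\|<5M_u/4$. The map $v\mapsto(I-Q)T(\theta,\xi+v)$ sends the ball $\|v\|\le M_u/4$ of $\ker Q$ into itself. By Cauchy's estimate, it has Lipschitz constant at most $1/4$. Its fixed point $v(\theta,\xi)$ is holomorphic, is real for real arguments and has norm at most $M_u/8$. Put
$$U(\theta,\xi)=\xi+v(\theta,\xi),\qquad F(\theta,\xi)=U-T(\theta,U).$$
Then $F$ takes values in the range of $Q$. Let $F_1,\dots,F_q$ be its coordinates in a real orthonormal basis. By uniqueness of the fixed point, every $(\theta,u_0)\in\mathcal M$ satisfies $u_0=U(\theta,Qu_0)$ and $F(\theta,Qu_0)=0$.

Let $n=n_\theta+q$. Choose a trigonometric polynomial map $\chi$ from $\mathbb R^n$ onto $\Theta\times\{\xi\text{ real}:\|\xi\|\le M_u\}$. Cosines serve for $\Theta$. Spherical coordinates on the $q$-sphere, with one Cartesian coordinate omitted, serve for the ball. For suitable $M\geq1$ and $\rho$, the functions
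$$f_{y,\mu}=\frac1M\Big(\mu J(\theta,U;y)+\sum_iF_i^2\Big)\circ\chi,\qquad(y,\mu)\in Y\times[0,1],$$
satisfy the hypotheses of Proposition 5.7. In particular, $\Lambda(f_{y,\mu})$ stays bounded as $\mu\to0$.

Let $|J|\le M_J$ and $\mu=\varepsilon^2/(2M_J+1)$. Theorem 5.6 with accuracy $\mu\varepsilon/M$ gives a real point with
$$\mu J+\|F\|^2\le\mu\inf_{\mathcal M}J+\mu\varepsilon.$$
Hence $J\le\inf_{\mathcal M}J+\varepsilon$ and $\|F\|^2\le\mu(2M_J+1)=\varepsilon^2$. The change of accuracy increases $\ell$ by at most a factor that depends on the model. ∎

In case (ii), an evaluation requires only the solution of the contractive equation for $v$ and of its linearizations. No steady state has to be known in advance.

## 6. Discussion of the assumptions

**Remark 6.1 (A priori information):** The method of Theorem 5.6 needs $n$, $\rho$ and the bound used to normalize $f$. These play the role of the Lipschitz constant in classical global optimization. It needs no information on the number, separation or conditioning of the critical points. The quantity $\Lambda(f)$ affects only the running time. We claim a uniform bound for it on each compact analytic family, not on all of $\mathcal F(n,\rho)$.

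**Remark 6.2 (Constants and precision):** The number of starts grows like $n^{O(n)}\rho^{-n}$, and the bound in Proposition 5.7 is not explicit. Lemma 5.4 works with $O(L^2)$ digits. We count exact evaluations and do not estimate the cost of discretizing the PDE to this accuracy.

The next result shows that randomization is necessary for an exponent that is independent of the dimension.

**Proposition 6.3:** *Let $1\le d\le n$. Let $f_0\in\mathcal F(n,\rho)$ satisfy $|f_0|\le1/2$ and be independent of $x_1,\dots,x_d$. Suppose that a deterministic method returns, from evaluations alone, an $\varepsilon$-minimizer of every $f\in\mathcal F(n,\rho)$. If $\varepsilon\le c$, it makes at least $c\log^d(1/\varepsilon)$ evaluations on $f_0$.*

**Proof:** Suppose that the method makes $m$ evaluations on $f_0$ and returns $\hat x$. Let $s=\lfloor\log(1/(4\varepsilon))/(8\rho d)\rfloor$. The real cosine polynomials in $x_1,\dots,x_d$ of degree at most $s$ in each variable form a space of dimension $(s+1)^d$.

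Assume that $(s+1)^d>2(1+n+n^2)m+1$. Then this space contains some $h\ne0$ that vanishes at $\hat x$ and, together with its first two derivatives, at all evaluation points. Normalize $h$ so that $\max_{\mathbb R^d}|h|=-\min_{\mathbb R^d}h=1$. Bernstein's growth estimate gives $|h|\le \exp(8\rho ds)\le1/(4\varepsilon)$ on the strip.

Hence $f_1=f_0+2\varepsilon h$ belongs to $\mathcal F(n,\rho)$, and the method returns $\hat x$ for $f_1$ as well. However,
$$f_1(\hat x)\ge\min f_0=\min f_1+2\varepsilon.$$
This contradiction gives the claimed bound on $m$. ∎

For $d\ge3$ and fixed $\delta$, Theorem 5.6 thus needs asymptotically fewer evaluations on $f_0$ than any such deterministic method. Multi-start gradient flow, in turn, has no counterpart of Theorem 5.1, even within one polynomial family.

**Proposition 6.4:** *Let $j_s(\theta)=\theta^2\big((\theta^2-s^2)^2+s^4/100\big)$ with $s=3\varepsilon^{1/6}<1$. The gradient flow from a uniformly distributed point of $[-1,1]$ reaches the set $\{j_s\le\min j_s+\varepsilon\}$ with probability at most $3\varepsilon^{1/6}$.*

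**Proof:** We have $\min j_s=0$, $j_s'(s/2)>0$ and $j_s(s)<j_s(s/2)$. Hence the even function $j_s$ has a critical point in $(s/2,s)$, which trajectories cannot cross. A trajectory that starts with $|\theta|\ge s$ stays in $|\theta|>s/2$. There, $j_s\ge s^6/400>\varepsilon$. ∎

## 7. Application

### 7.1. Gradient formation

The CCL21 model studied in [1] has the steady-state equation and observables
$$-\tilde D\Delta u+u=\tilde\alpha\,\mathbf 1_{\Omega_L},\quad\partial_\nu u=0,\qquad y_i=\tilde b+\tilde s_0\int_{\Omega_i}\frac{u}{1+u}\,\mathrm dx.$$
Here $\Omega_L$ is the region covered by lymphatic vessels, and the $\Omega_i$ are pixels. The objective is a log-normal negative log-likelihood. Let $\Omega\subset\mathbb R^2$ be a bounded domain that is smooth or convex. Let the log-parameters, including the noise level, and the logarithms of the data range over compact boxes.

We take $V=\{u\in H^2(\Omega):\partial_\nu u=0\}$, which embeds into $C(\bar\Omega)$. The state operator is an isomorphism from $V$ to $L^2(\Omega)$, and $u\ge0$ by the maximum principle. The denominators and the arguments of all logarithms are therefore bounded away from zero. The hypotheses of Section 3.1 hold, and Theorem 5.8(i) gives the global maximum of the log-likelihood up to $\varepsilon$. The same reasoning applies to the original, structurally non-identifiable parametrization, since the scaled parameters depend analytically on it.

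### 7.2. Multistable reaction–diffusion systems

Consider
$$0=D(\theta)\Delta u+N(\theta,u)$$
with no-flux conditions on a smooth bounded domain in dimension at most three. Let $D$ be diagonal and positive, and let $N$ be polynomial in $u$, as for mass-action kinetics. Both are assumed analytic in $\theta$.

With the vector-valued version of $V$, put
$$T(\theta,u)=(1-\Delta)^{-1}\big(u+D(\theta)^{-1}N(\theta,u)\big).$$
Since $V$ embeds compactly into $C(\bar\Omega)$, Assumption 2.2 holds for every $M_u$ for which $\mathcal M$ is non-empty. For a least-squares fit of finitely many bounded linear observations, Theorem 5.8(ii) therefore optimizes over all steady states of norm at most $M_u$. This includes patterns on branches that real continuation from a known state cannot reach. It also includes unstable steady states, as the constraint (1) does.

## 8. Conclusion and outlook

For analytic models, complex artificial time turns multi-start optimization into a global method with a number of starts that is known in advance. The number of integration steps is controlled by the area and total curvature of the curves followed, by the number of intermediate solutions, and by the logarithm of the condition number. Non-identifiability therefore has only a polylogarithmic effect on the number of evaluations.

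These results are theoretical, and we have not implemented the method. Its practical value will depend on smaller constants and on an integrator that works at lower precision. Infinite-dimensional parameters and the restriction to dynamically stable steady states remain open.
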